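\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cooling random points by deleting a few}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $N+m$ independent uniform points on the circle and delete $m$ of them. Can the survivors be made indistinguishable, in total variation, from a log-gas (the circular $\beta$-ensemble) at inverse temperature $\beta$? For $1/N\ll\beta\ll1/\log N$ we show that $o(N)$ deletions suffice, and that there is a sharp threshold at
$$m=\kappa N\sqrt{\beta\log(\beta N)}.$$
The constant $0.57<\kappa<0.66$ is the value of an extremal problem for nonnegative functions. If the points are inspected from left to right and every decision is final, the threshold is again sharp, with $\sqrt2$ in place of $\kappa$.
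\end{abstract}
\maketitle

\section{Introduction and Result}

\subsection{Problem.}
Bilyk and Steinerberger \cite{BS} showed that discarding at most $m\le 0.001n$ out of $n$ random points brings the Kolmogorov--Smirnov statistic down to $O(\log(n)/m)$. Their procedure equalizes the counts in a fixed family of bins, and they observe that it leaves a jittered sample. This suggests asking about the entire law of the survivors. Which regular random point sets can be produced by a few deletions? Deletion is a restrictive tool, since no point moves and no sparse region can be filled.

We consider the standard model of regular random points without preferred bins. The \emph{log-gas}, or circular $\beta$-ensemble, consists of $N$ points in $\R/\Z$ with joint density proportional to
$$\prod_{j<l}|\sin\pi(y_j-y_l)|^\beta .$$
The parameter $\beta$ is an inverse temperature, and $\beta=0$ gives independent points. So the question is how far random points can be cooled by deleting a few.

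\subsection{Result.}
Let $X$ consist of $n=N+m$ independent uniform points in $[0,1)$. A \emph{deletion rule} selects $N$ points of $X$, possibly using additional randomness. Its \emph{error} is the total variation distance between the law of the selected set and the log-gas. A rule is \emph{left-to-right} if it sees the points in increasing order and decides on each one before seeing the next. With $\widehat f(\xi)=\int_\R f(x)e^{-i\xi x}dx$, define
$$\|f\|_S^2=\frac1{2\pi}\int_\R|\widehat f(\xi)|^2\frac{|\xi|}{|\xi|+\pi}\,d\xi$$
and
$$\kappa=\sqrt2\,\sup\Big\{\|f\|_2-\|f\|_S:\ f\in L^2(\R),\ f\ge0,\ \int f=1\Big\}.$$

\begin{thm}
Let $N\to\infty$, and suppose that $\beta N\to\infty$ and $\beta\log N\to0$. Let
$$m=(\lambda+o(1))\,N\sqrt{\beta\log(\beta N)}$$
for a fixed $\lambda\ge0$.
\begin{enumerate}
\item If $\lambda>\kappa$, there are deletion rules whose error tends to $0$. If $\lambda<\kappa$, the smallest possible error tends to $1$.
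\item For left-to-right rules, the same holds with $\sqrt2$ in place of $\kappa$.
\end{enumerate}
Moreover, $0.57<\kappa<0.66$.
\end{thm}

The formula for $\kappa$ expresses a simple obstruction. Count points with a moving weight $f\ge0$ that covers about $1/\beta$ of them. The fluctuations of this count are governed by $\|f\|_2$ for independent points and by the smaller norm $\|f\|_S$ for the log-gas. Deletion can only decrease the count, so even the sparsest place in $X$ must be as full as the sparsest place in the gas. The main content of the Theorem is that, to leading order, there is no other obstruction. Above the threshold, no statistical test can tell the survivors from the gas.

The assumptions correspond to the whole range $\sqrt n\ll m\ll n$.

\begin{corollary}
Suppose that $m^2/n\to\infty$ and $m/n\to0$, and let
$$\beta=b\,\frac{m^2}{n^2\log(m^2/n)}$$
for a fixed $b>0$. The smallest error obtainable by deleting $m$ of $n$ points tends to $0$ if $b<\kappa^{-2}$ and to $1$ if $b>\kappa^{-2}$. For left-to-right rules the critical value is $1/2$.
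\end{corollary}
\begin{proof}
Here $N\sim n$, $\log(\beta N)\sim\log(m^2/n)\to\infty$ and $\beta\log N\to0$. The Theorem applies with $\lambda=b^{-1/2}$.
\end{proof}

\subsection{Related results.}
Thinning as a way of reducing discrepancy was studied by Dwivedi, Feldheim, Gurel-Gurevich and Ramdas \cite{DFGR}. Work after \cite{BS} treats moving points \cite{SV}, higher dimensions \cite{EJJ}, and sharp bounds for two-sample thinning \cite{Lei}. These papers control a discrepancy or an integration error and do not prescribe the law of the output.

The closest results on prescribed laws concern determinantal processes, which for the log-gas means $\beta=2$. Lyons and Steif \cite{LS} determine which product measures dominate a stationary determinantal process on $\Z^d$. Barthelm\'e, Tremblay and Amblard \cite{BTA} extract a discrete projection process of rank $N$ from $O(N\log N)$ independent points, so that almost all points are discarded. We know of no earlier result that produces a log-gas in the range of the Theorem with $o(N)$ deletions.

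Several tools are borrowed. Thinning by a conditional intensity is classical \cite{RS}; see \cite{LGD} for determinantal processes. Our formula for this intensity is a version of the contact theorem for charged fluids \cite{HBL}. Lemma \ref{l.rigid} adapts the loop equation method of Bourgade, Mody and Pain \cite{BMP} to small $\beta$ and uses a device of Pleijel \cite{Pl}. Lemma \ref{l.factor} is a Wiener--Hopf factorization of the type studied by Kwa\'snicki \cite{Kw}. The periodic analogue of $\|\cdot\|_S$ appears in the central limit theorem of Hardy and Lambert \cite{HL}. Strassen's theorem \cite{St} was combined with large deviations by Yu \cite{Yu}.

\section{Proof}

There are five steps.
\begin{enumerate}
\item \textit{Smoothing.} The fluctuations of the gas obey a uniform H\"older bound.
\item \textit{Factoring.} We construct a one-sided filter $g$ with $\|g*f\|_2=\|f\|_S$.
\item \textit{Sweeping.} We generate the gas from left to right out of a Poisson process. The acceptance rate turns out to be almost linear in the Poisson counts.
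\item \textit{Closing.} On the last short arc, independent points can be substituted.
\item \textit{Matching.} We couple the bin counts that the sweep needs with those that $X$ provides. This step looks ahead, and it improves $\sqrt2$ to $\kappa$.
\end{enumerate}

Put
$$T=\beta N,\qquad L=\log T,\qquad \eps=\sqrt{\beta L},\qquad a=\eps/\beta=L/\eps .$$
Then $T\to\infty$, $\eps\to0$ and $a/L\to\infty$. We rescale the circle to $\R/T\Z$ and regard measures on it as periodic measures on $\R$. The \emph{fluctuation} of a point set with counting measure $\mu$ is the signed measure $(\beta\mu-dx)/\eps$. We write $Y$ for the log-gas and $\nu$ for its fluctuation. Set
$$c(x)=\frac\pi T\cot\frac{\pi x}T,\qquad \|e\|_*=\sup_{|I|\le1}|e(I)|,$$
where $e$ is a signed measure and $I$ always denotes an interval. Integration by parts gives $\|f*e\|_\infty\lesssim_f\|e\|_*$ for $f\in C_c^\infty(\R)$. The abbreviation w.h.p.\ means with probability tending to $1$. For random quantities, $o(1)$ and $O_P(1)$ mean convergence to $0$ and boundedness in probability.

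Let $\Pi$ be a Poisson process of intensity $1/\beta$ on $[0,T)\times[0,\infty)$. We call the two coordinates position and height. Let $\omega$ be the fluctuation of the positions of the points of height at most $1$. For fixed bounded $f$ with compact support,
$$\log\E\, e^{L\omega(f)}=\frac1\beta\int(e^{\eps f}-1-\eps f)=\frac L2\big(\|f\|_2^2+o(1)\big).$$
We use four standard facts.
\begin{itemize}
\item[(P1)] $\omega(f)$ satisfies a large deviation principle with speed $L$ and rate $x^2/(2\|f\|_2^2)$.
\item[(P2)] For fixed $\delta>0$, w.h.p.\ $\sup_{|I|\le\delta}|\omega(I)|\lesssim\sqrt\delta$.
\item[(P3)] For $f\in C_c^\infty$, the maximum of $f*\omega$ is $\sqrt2\|f\|_2+o(1)$. The same holds on any given arc of length at least $T/4$.
\item[(P4)] The points of height at most $1+b\eps$ have fluctuation $\omega+b\,dx+o(1)$ in the norm $\|\cdot\|_*$, uniformly for bounded $b$.
\end{itemize}
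Indeed, (P1) is the G\"artner--Ellis theorem, and (P2) follows from Doob's inequality and a union bound. For (P3), apply (P1) to independent translates for the lower bound, and to a fine grid, interpolating by (P2), for the upper bound. For (P4), use Chernoff's bound on a grid, monotonicity, and $a/L\to\infty$.

\subsection{Smoothing.}

\begin{lemma}\label{l.rigid}
There is a function $G\ge1$ of $Y$ with $\|G\|_{L^{2\lceil L\rceil}}\lesssim1$ such that
$$|\nu(I)|\le G\max(|I|,\eps^2)^{1/4}\qquad\text{for all }I.$$
Moreover, $\E\,\nu(I)^2\lesssim(|I|+\beta)/L$.
\end{lemma}

\begin{proof}
Let $\theta=2\pi/T$. For $z=x+it$ with $t>0$, put
$$\zeta_j=e^{i\theta(z-y_j)},\qquad u_j=\frac{\zeta_j}{1-\zeta_j},\qquad s(z)=\frac1N\sum_ju_j .$$
Summing over the periodic extension of $Y$, we have
\begin{equation}\label{e.poisson}
1+2\operatorname{Re}s(z)=\frac\beta\pi\sum_y\frac t{(x-y)^2+t^2}>0 .
\end{equation}
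Write $\partial_j=\partial/\partial y_j$. For smooth $F$, integration by parts against the density gives
$$\E\Big[F\Big(\sum_j\partial_ju_j+\frac\beta2\sum_{j\ne l}(u_j-u_l)c(y_j-y_l)\Big)\Big]=-\E\sum_ju_j\partial_jF .$$
We have $\partial_ju_j=-i\theta u_j(1+u_j)=i\partial_tu_j$ and
$$(u_j-u_l)c(y_j-y_l)=-\tfrac{i\theta}2(u_j+u_l+2u_ju_l).$$
Therefore
$$\E\Big[F\Big(\pi s(1+s)-\big(1-\tfrac\beta2\big)\partial_ts\Big)\Big]=\frac1{iN}\,\E\sum_ju_j\partial_jF .$$
For an integer $p\ge1$, choose $F=s^{p-1}\bar s^{\,p}$ and let $\sigma(t)=\|s(x+it)\|_{L^{2p}}$. By rotation invariance and subharmonicity, $\sigma$ is independent of $x$ and decreases to $0$. Take real parts, and use $1+\operatorname{Re}s\ge1/2$ and $|u_j|^2|1+u_j|\le(\theta t)^{-2}\operatorname{Re}(1+2u_j)$. H\"older's inequality then yields
$$\sigma^2-\sigma\sigma'\lesssim p\beta(1+\sigma)/t^2 .$$
Both terms on the left are nonnegative. Integrating the bound for $-\sigma\sigma'/(1+\sigma)$ from $t$ to $\infty$ gives $\sigma^2/(1+\sigma)\lesssim p\beta/t$. Together with the bound for $\sigma^2$, this shows that
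\begin{equation}\label{e.local}
\sigma(t)\lesssim\sqrt{p\beta}\,\min(t^{-1/2},t^{-1})\qquad(t\ge p\beta).
\end{equation}

The harmonic function $E=-\frac\beta\pi\sum_j\arg(1-\zeta_j)$ has $\partial_xE=2\operatorname{Re}s$ and $|\nabla E|=2|s|$. Its boundary values are a primitive of $\eps\nu$. By \eqref{e.poisson},
$$\int_0^{t_0}t\,|\partial_t^2E(x+it)|\,dt\lesssim\beta\sum_y\frac{t_0^2}{(x-y)^2+t_0^2}\lesssim t_0\big(1+|s(x+it_0)|\big).$$
By Taylor's formula the right side also bounds $|E(x)-E(x+it_0)|$, up to a constant. So for $r\ge t_0$,
$$\eps|\nu(I)|\lesssim\sum_{x\in\partial I}\Big(t_0+t_0|s(x+it_0)|+\int_{t_0}^r|s(x+it)|\,dt\Big)+\int_I|s(x+ir)|\,dx .$$
Taking $p=1$, $t_0=\beta$ and $r=|I|+\beta$ proves the second claim.

Now take $p=\lceil L\rceil$ and $t_0=2p\beta\asymp\eps^2$. For $t_0\le t\le T$, subharmonicity and \eqref{e.local} give
$$\big\|\max_x|s(x+it)|\big\|_{L^{2p}}\lesssim(T/t)^{1/(2p)}\sigma(t/2)\lesssim\eps\min(t^{-2/3},t^{-1}).$$
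Hence $D(r)=\sup_{|I|\le r}|\nu(I)|$ satisfies
\begin{equation}\label{e.D}
\|D(r)\|_{L^{2p}}\lesssim r^{1/3}\quad(\eps^2\le r\le1),\qquad \|D(r)\|_{L^{2p}}\lesssim\log(2r)\quad(r\ge1).
\end{equation}
Let $G=1+\sup_{r\ge\eps^2}r^{-1/4}D(r)$ and sum \eqref{e.D} over dyadic $r$.
\end{proof}

Let $\cF_t$ be generated by $Y\cap[0,t]$. Doob's and Markov's inequalities, with exponent $\lceil L\rceil\to\infty$, show that
\begin{equation}\label{e.doob}
G^2\le\sup_{0\le t\le T}\E[G^2|\cF_t]\lesssim1\qquad\text{w.h.p.}
\end{equation}
Let $\Phi(t)$ be the average over $[t-\eps^2,t]$ of the periodic function $x\mapsto\nu((0,x])$. Then
$$|\Phi(t)-\nu((0,t])|\le G\eps^{1/2},\qquad|\Phi(t)-\Phi(t')|\le G|t-t'|^{1/4}.$$
For a function $F$ on $\R\setminus\{0\}$ define
$$[F](t)=-\int_\R F(x)\big(\Phi(t+x)-\Phi(t)\big)dx,\qquad\|F\|_\circ=\int_\R|F(x)||x|^{1/4}dx .$$
Thus $|[F]|\le G\|F\|_\circ$. If $F$ is fixed and $\|F\|_\circ<\infty$, then $[F]/G$ has a modulus of continuity depending only on $F$. The second claim of Lemma \ref{l.rigid} on a grid, combined with the H\"older bound, gives $\E\sup_{|t|\le w}|\Phi(t)|\to0$ for fixed $w$. By dominated convergence,
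\begin{equation}\label{e.seam}
\E\sup_{|t|\le w}|[F](t)|\to0\qquad\text{for fixed $w$ and fixed $F$ with }\|F\|_\circ<\infty .
\end{equation}

\subsection{Factoring.}
Let $\cH f(x)=\mathrm{p.v.}\int f(y)(x-y)^{-1}dy$; its Fourier multiplier is $-i\pi\operatorname{sgn}\xi$. A \emph{bump of scale $r$} is a smooth function $b$ supported in $[-r,r]$ with $|b^{(j)}|\lesssim r^{-j}$ for $j\le3$. It satisfies
\begin{equation}\label{e.bump}
|(\cH b)'(x)|\lesssim r(r+|x|)^{-2},\qquad\|(\cH b)'\|_\circ\lesssim r^{1/4}.
\end{equation}
A \emph{profile} is a compactly supported function that vanishes on $(-\infty,0)$, is smooth on $[0,\infty)$, and equals $1$ on some interval $[0,\gamma]$. Fix a profile $0\le\varphi\le1$ supported in $[0,1]$. Functions with a jump at $0$ are differentiated pointwise on $\R\setminus\{0\}$. With this convention, put
$$\cK\psi=(\cH\psi)'-\psi''.$$

\begin{lemma}\label{l.factor}
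There is a function $v$ that vanishes on $(-\infty,0)$, decreases smoothly from $1$ to $0$ on $(0,\infty)$, and has the following properties.
\begin{enumerate}
\item[(a)] The finite measure $g=\delta_0+v'dx$ has $|\widehat g(\xi)|^2=|\xi|/(|\xi|+\pi)$, and $\|v'\|_2=1$.
\item[(b)] $\cK v$ vanishes on $(0,\infty)$ and $\|\cK v\|_\circ<\infty$. There are profiles $\psi$ for which $\|\cK\psi-\cK v\|_\circ$ is arbitrarily small.
\item[(c)] The function $Q=[\cK v]$ satisfies $\Phi'=g*(\Phi'-Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\notin(-\infty,0]$ let
$$\Gamma(z)=\exp\Big(-\frac1\pi\int_0^\infty\frac{\arctan(\pi/u)}{z+u}\,du\Big).$$
Differentiation in $b$ shows that $\int_0^\infty\frac{u\arctan(b/u)}{u^2+\xi^2}du=\frac\pi2\log(1+b/|\xi|)$, so that $|\Gamma(i\xi)|^2=|\xi|/(|\xi|+\pi)$. In the right half-plane, $|\Gamma(z)|\asymp|z|^{1/2}$ near $0$ and $\Gamma(z)=1+O(|z|^{-1}\log|z|)$ near $\infty$.

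For $\operatorname{Im}z>0$ we have $0<\arg\Gamma(z)<\frac12\arg z$. Hence $\Gamma(z)/z$ is positive on $(0,\infty)$ and maps the upper half-plane to the lower one. Every such function has the form $\mathrm{const}+\int_{[0,\infty)}(z+u)^{-1}d\varrho(u)$ with $\varrho\ge0$ \cite[Chapter 7]{SSV}. Since $\Gamma(+\infty)=1$, the constant vanishes and $\varrho$ is a probability measure. Put $v(x)=\int e^{-ux}d\varrho(u)$ for $x>0$. Its Laplace transform is $\Gamma(z)/z$, so $\widehat g(\xi)=\Gamma(i\xi)$.

Monotonicity gives $v(x)\lesssim\Gamma(1/x)\lesssim\min(1,x^{-1/2})$, and the formula for $v$ gives $|v^{(j)}(x)|\lesssim_j x^{-j}v(x/2)$. So $v$ is a sum, over dyadic $r$, of $\min(1,r^{-1/2})$ times a bump of scale $r$. By \eqref{e.bump},
$$|(\cH v)'(x)|\lesssim\min(|x|^{-1},|x|^{-3/2}).$$
The function $q=\cH v-v'$ has
$$\widehat q(\xi)=1-(1+\pi/|\xi|)\,\widehat g(\xi)=1-1/\Gamma(-i\xi).$$
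Since $1-1/\Gamma$ belongs to the Hardy space $H^{3/2}$ of the right half-plane, $q$ vanishes on $(0,\infty)$ by the Paley--Wiener theorem. As $\cK v=q'$, the first sentence of (b) follows. It also follows that $v''=(\cH v)'=O(1/x)$, so $v'=O(\log(1/x))$ near $0$. For the profiles
$$\psi(x)=\varphi(x/\gamma)+(1-\varphi(x/\gamma))\,\varphi(\gamma x)\,v(x),\qquad\gamma\to0,$$
these bounds and \eqref{e.bump} give $\|\cK\psi-\cK v\|_\circ\lesssim\gamma^{1/4}\log(1/\gamma)$. This proves (b).

On $(0,\infty)$ we have $v''=1/x+\cH v'$. Multiply by $xv'$ and integrate. Symmetrization gives $\int xv'\,\cH v'=\frac12(\int v')^2=\frac12$, which is legitimate because $v'\in L^{3/2}$ and $xv'\in L^3$. We obtain $-\frac12\|v'\|_2^2=-1+\frac12$, which completes (a).

Finally, for $\xi\ne0$,
$$-\int q'(x)(e^{i\xi x}-1)\,dx=i\xi\,\widehat q(-\xi)=i\xi\big(1-1/\widehat g(\xi)\big).$$
Since also $\widehat g(0)=0$, the two sides of (c) have the same Fourier coefficients.
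\end{proof}

\subsection{Sweeping.}
Suppose that the points of $Y$ before $t$ are known. Let $Z(t)$ be the integral of the joint density over all positions of the remaining points in $(t,T)$. The next point has hazard rate $h(t)=-Z'(t)/Z(t)$, where the known points are held fixed. Write
$$\beta h(t)=1+\eps H(t).$$
Move from $0$ to $T$, and accept a point of $\Pi$ with position $t$ if its height is at most $1+\eps H(t)$, computed from the points accepted so far. Each accepted point has the correct conditional law, so the result is exactly the log-gas. From now on $Y$ is constructed in this way.

Let $\psi$ be a profile supported in $[0,T-t]$. Apply the divergence theorem in the remaining variables to the vector field $(\psi(y_j-t))_j$ times the density. The boundary term is $Z'(t)$. With coordinates centered at $t$, this gives
\begin{equation}\label{e.contact}
\beta h(t)=\E[V_t|\cF_t],\qquad V_t=-\beta\sum_j\psi'(y_j)+\frac{\beta^2}2\sum_{j\ne l}W_\psi(y_j,y_l),
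\end{equation}
where $W_\psi(x,y)=-(\psi(x)-\psi(y))c(x-y)$.

\begin{lemma}\label{l.virial}
Let $r_0=\eps^{4/3}$. For each fixed profile $\psi$, uniformly in $t\notin Y$,
$$V_t=1+\eps[\cK\psi](t)-\eps A_t+O_\psi(\eps^{4/3}G^2),$$
where $A_t$ does not depend on $\psi$ and
$$0\le A_t\le\frac{\beta^2}\eps\sum_{\substack{x,y\in Y\\ t-2r_0\le y<t<x\le t+r_0}}\frac1{x-y}.$$
\end{lemma}

\begin{proof}
Take $t=0$ and coordinates in $(-T/2,T/2]$. The first term of $V_t$ is
$$1-\eps\nu(\psi')=1+\eps[-\psi''](0)+O(\eps^{3/2}G).$$
For the second term, write $\psi$ as $\psi_0=\varphi(\cdot/r_0)$ plus one bump for each dyadic scale $r_0\lesssim r\lesssim1$. A bump $b$ contributes exactly
$$\eps\,\nu(c*b)+\frac{\eps^2}2\iint W_b\,d\nu\,d\nu+\frac{\beta\eps}2\,\nu(b'),$$
where $c*b$ is a principal value integral over the circle and the last term removes the diagonal. We have
$$|\partial_x\partial_yW_b(x,y)|\lesssim r(r+|x|)^{-2}(r+|y|)^{-2}.$$
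Integration by parts and Lemma \ref{l.rigid} bound the last two terms by $O(\eps^2G^2r^{-1/2})$ and $O(\beta\eps Gr^{-3/4})$. Their sum over all scales is $O(\eps^{4/3}G^2)$. Since $(c*b)'$ is the periodization of $(\cH b)'$, we also have
$$\nu(c*b)=[(\cH b)'](0)+O(\eps^{1/2}G).$$
There are $O(\log(1/\eps))$ bumps, and $\|(\cH\psi_0)'\|_\circ\lesssim r_0^{1/4}=\eps^{1/3}$. So the bumps together contribute $\eps[(\cH\psi)'](0)+O(\eps^{4/3}G^2)$.

It remains to treat $\psi_0$. There are $O(Gr_0/\beta)$ points in $[-2r_0,2r_0]$. Pairs within $(0,2r_0]$ have $|W_{\psi_0}|\lesssim1/r_0$ and contribute $O(G^2r_0)$. For $0<x\le r_0$, integration by parts gives
$$\Big|\beta\sum_{|y|>2r_0}c(x-y)\Big|\lesssim1+\eps Gr_0^{-3/4}\lesssim G,$$
so pairs with one point outside $[-2r_0,2r_0]$ also contribute $O(G^2r_0)$. The only other contributing pairs have $-2r_0\le y<0<x\le r_0$. We define $-\eps A_t$ to be their contribution.
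\end{proof}

\begin{lemma}\label{l.linear}
The following statements hold.
\begin{enumerate}
\item[(a)] For fixed $\delta>0$, we have $H\le Q+o(1)$ uniformly on $[0,T-\delta]$.
\item[(b)] $\|\nu-\omega-Q\,dx\|_*=o(1)$.
\item[(c)] For every $\eta>0$ there is $u\in C_c^\infty(\R)$ such that $\|u-v'\|_2\le\eta$ and w.h.p.\ $\|Q-u*\omega\|_\infty\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\eta>0$. By Lemma \ref{l.factor}(b), there are $w$ and a profile $\psi$ supported in $[0,w]$ such that both $\cK\psi$ and $F=\mathbf 1_{[1-w,0]}\cK v$ are within $\eta$ of $\cK v$ in $\|\cdot\|_\circ$. For $w\le t\le T-w$, the variable $[F](t)$ is $\cF_t$-measurable. Hence \eqref{e.doob}, \eqref{e.contact} and Lemma \ref{l.virial} give, uniformly for these $t$,
\begin{equation}\label{e.HQ}
H(t)=Q(t)-\E[A_t|\cF_t]+O(\eta)+o(1).
\end{equation}
For the other $t\le T-\delta$, use the profile $\psi=\varphi(\cdot/\delta)$. By \eqref{e.seam} and Doob's inequality, both $Q(t)$ and $\E[[\cK\psi](t)|\cF_t]$ are uniformly $o(1)$ there. So \eqref{e.HQ} holds on $[0,T-\delta]$, and the term $O(\eta)$ can be dropped because $\eta$ is arbitrary. Since $A_t\ge0$, this proves (a); at the points of $Y$ we use left continuity of $H$.

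For $x\le T-1/2$, the profile $\varphi(2\,\cdot)$ gives $\beta h(x)\lesssim\E[G^2|\cF_x]$. On the event \eqref{e.doob} we thus have $\beta\,\E[h(x)|\cF_t]\lesssim1$ for $t<x\le T-1/2$. As $\E[h(x)|\cF_t]$ is the conditional mean density of points at $x$,
$$\E[A_t|\cF_t]\lesssim\frac\beta\eps\sum_{y\in Y\cap[t-2r_0,t)}\log\frac{3r_0}{t-y}\qquad(t\le T-1).$$
The integral of the right side over any unit interval is $O(r_0/\eps)=o(1)$. Therefore $\int_I|H-Q|=o(1)$, and w.h.p.\ $\int_I|H|\lesssim1$, uniformly over unit intervals $I\subset[0,T-1]$.

In the filtration of $\Pi$, the process $(\nu-\omega)((0,t])-\int_0^tH$ is a martingale with jumps of size $1/a$ and predictable quadratic variation $a^{-1}\int_0^t|H|$. By Bernstein's inequality for martingales, the probability that it varies by more than $\eta$ on a unit interval where $\int|H|\lesssim1$ is at most $2e^{-c_\eta a}$. This is $o(1/T)$, so (b) holds on $[0,T-1]$. On $[T-1,T]$, each of $\nu$, $\omega$ and $Q\,dx$ is uniformly $o(1)$ on subintervals. This proves (b).

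Lemma \ref{l.factor}(c) says that $Q=v'*(\Phi'-Q)$. Since $v'\in L^1$, part (b) implies $\|Q-v'*\omega\|_*=o(1)$. By the equicontinuity of $Q/G$, there is a mollifier $\vartheta\in C_c^\infty$ with $\|\vartheta*v'-v'\|_2\le\eta/3$ and w.h.p.\ $\|Q-\vartheta*Q\|_\infty\le\eta/3$. Now $\vartheta*Q=v'*(\vartheta*\omega)+o(1)$ uniformly, and $\vartheta*\omega$ is w.h.p.\ bounded by (P3). So $u=\vartheta*(v'\mathbf 1_{[0,R]})$ satisfies (c) for large $R$.
\end{proof}

Part (c), (P3) and $\|v'\|_2=1$ give
\begin{equation}\label{e.max}
\max Q=\sqrt2+o(1),
\end{equation}
both on the circle and on any given arc of length at least $T/4$.

\subsection{Closing.}
The hazard rate is not controlled close to $T$, because the number of remaining points is prescribed. Let $\ell\to0$ so slowly that $\ell L\to\infty$ and Lemma \ref{l.linear}(a) holds with $\delta=\ell$. Put $J=(T-\ell,T)$ and $n_0=\ell/\beta\to\infty$. The number $k=\#(Y\cap J)$ is determined by $Y\setminus J$, and $k=n_0+O_P(\sqrt{n_0})$ by Lemma \ref{l.rigid}.

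Let $Y'$ consist of $Y\setminus J$ and the positions of the $k$ lowest points of $\Pi$ above $J$. These $k$ points have height at most $1+O_P(n_0^{-1/2})=1+o(\eps)$, and $Q=o(1)$ on $J$ by \eqref{e.seam}. Thus, uniformly,
\begin{equation}\label{e.ceiling}
\text{each $t\in Y'$ comes from a point of height at most }1+\eps\big(Q(t)+o(1)\big).
\end{equation}

\begin{lemma}\label{l.close}
The total variation distance between the laws of $Y'$ and $Y$ tends to $0$.
\end{lemma}

\begin{proof}
Condition on $Y\setminus J$. Then $Y'\cap J$ consists of independent uniform points $x_1,\dots,x_k$. Write $\E'$ for expectation over them, and $\|\cdot\|$ for the norm of $L^2(J,dx/\ell)$. Let $\Lambda(x)=\log|2\sin(\pi x/T)|$, let $\Lambda_1(x)$ be the average of $\Lambda(x-y)$ over $y\in J$, and let $\Lambda_0$ be the average of $\Lambda_1$ over $J$. Put
\begin{align*}
R(x,y)&=\Lambda(x-y)-\Lambda_1(x)-\Lambda_1(y)+\Lambda_0,\\
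U(x)&=\sum_{y\in Y\setminus J}\Lambda(x-y)+(k-1)\Lambda_1(x)-\mathrm{const},
\end{align*}
where the constant gives $U$ mean zero on $J$. The relative density of $Y\cap J$ is $e^{\beta\Psi}/\E'e^{\beta\Psi}$, where $\Psi=\sum_{i<j}R(x_i,x_j)+\sum_iU(x_i)$. Since $\E'\Psi=0$, its second moment is at most $\E'e^{2\beta\Psi}$. By the Cauchy--Schwarz inequality, it suffices to show that $\E'e^{4\beta\sum U}$ and $\E'e^{4\beta\sum R}$ are both at most $1+o(1)$.

Spread the mass of $Y\cap J$ uniformly over $J$, and subtract $dx/\beta$ from the resulting measure on the circle. Let $\Xi$ be the primitive of the difference with $\Xi(0)=0$. Lemma \ref{l.rigid} gives $\E\,\Xi(y)^2\lesssim|y|/\beta+1$. Up to a constant and an error $O(1)$,
$$U(x)=\mathrm{p.v.}\int_{-T/2}^{T/2}c(x-y)\,\Xi(y)\,dy .$$
The part with $|y|>2\ell$ has oscillation $O(\ell\int_{2\ell<|y|\le T/2}|\Xi(y)|y^{-2}dy)=O_P(\sqrt{n_0})$ on $J$. The part with $|y|\le2\ell$ has norm $O_P(\sqrt{n_0})$, by the $L^2$ bound for the Hilbert transform. After integration by parts, this second part exceeds its mean over $J$ by at most $O_P(n_0)$: each unit of positive mass adds at most $O(1)$, and the background and boundary terms add $O_P(n_0)$. Hence $\|U\|^2=O_P(n_0)$ and $\sup_JU=O_P(n_0)$. Since $\beta n_0\to0$ and $e^x\le1+x+x^2$ for $x\le1$, w.h.p.
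$$\E'e^{4\beta\sum U}\le\exp(16\beta^2k\|U\|^2)=1+o(1).$$

By scaling, $R\le C$ and $\|R(x,\cdot)\|\le C$ for all $x\in J$. The sum $\sum_{i<j}R(x_i,x_j)$ is the average of $2\sum_{i\in B,\,j\notin B}R(x_i,x_j)$ over all $B\subset\{1,\dots,k\}$. Put $f_B=\sum_{i\in B}R(x_i,\cdot)$, which has mean zero and is at most $Ck$. Use Jensen's inequality and integrate over the $x_j$ with $j\notin B$ as before. This gives, w.h.p.,
$$\E'e^{4\beta\sum R}\le\max_B\E'\exp(64\beta^2k\|f_B\|^2).$$
We have $\E'\|f_B\|^2\lesssim k$, so $\|f_B\|/\sqrt k$ has uniformly subgaussian tails by the bounded differences inequality. Since $\beta k=o(1)$, the right side is $1+o(1)$.
\end{proof}

\subsection{Matching.}
The next lemma does not involve the log-gas. In its proof $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are coordinatewise.

\begin{lemma}\label{l.match}
Let $A$ be convolution on $\Z$ with a finitely supported real kernel, such that
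$$\big|\,\|A^*f\|_2-\|f\|_2\,\big|\le\tau$$
for all finitely supported probability vectors $f$. For each $\tau'>\tau$ there is an integer $M_0$ with the following property. Let $M\asymp e^L$ be a multiple of $M_0$. Let $(\omega_i)_{i\in\Z/M\Z}$ be i.i.d.\ and satisfy a large deviation principle with speed $L$ and rate $x^2$. Then this sequence can be coupled with a copy $(\chi_i)$ of itself so that w.h.p.
$$(A\omega)_i\le\chi_i+\tau'\qquad\text{for all }i.$$
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and an integer $K\ge1/\eta$ exceeding the range of $A$. Implied constants depend only on $A$ and $\tau$ unless indicated.

\textit{Responses.} For $y\in\ell^2(\Z)$, the minimax theorem gives
$$\min_{\|x\|\le\|y\|}\sup_i(Ax-y)_i=\sup_f\big(-\|y\|\|A^*f\|-\langle f,y\rangle\big)\le\tau\|y\| .$$
For every interval $W$ of $K$ sites, let $x^W$ be a minimizer for $y\mathbf 1_W$. We call $x=K^{-1}\sum_W\mathbf 1_Wx^W$ the \emph{response} to $y$. All but $O(1)$ of the intervals that affect $(Ax)_i$ contain every site on which it depends. This and the convexity of the square give
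\begin{equation}\label{e.response}
Ax\le y+(\tau+O(\eta))\|y\|,\qquad\sum_ip_ix_i^2\le\sum_i\Big(\max_{|j-i|<K}p_j\Big)y_i^2
\end{equation}
for all weights $p_i\ge0$. The other half of the hypothesis gives, in the same way, a response $y$ to any given $x$. It satisfies $Ax\le y+(\tau+O(\eta))\|x\|$ and the second inequality with $x$ and $y$ exchanged.

\textit{Cuts.} Divide the cycle into cells of even length $M_0$. Put $p_i=\eta^{-4}e^{-\eta d_i/K}$, where $d_i$ is the distance from $i$ to the nearer of the two central sites of its cell. Take $M_0$ so large that $p_i\le\eta^2$ within distance $K$ of the ends of a cell. A cell is \emph{good} for a vector $x$ if $\sum p_ix_i^2\le1$ on each of its halves, and \emph{bad} otherwise. A bad cell has $\sum x_i^2>\eta^4$, so it occurs with probability at most $e^{-\eta^4L/2}$. Hence w.h.p.\ there are no $\lceil4\eta^{-4}\rceil$ consecutive bad cells.

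Give the two sequences the same pattern of good and bad cells, and cut the cycle at the center of every good cell. Conditionally on the pattern, the resulting blocks are independent. On each block both sequences have the product law $P$ conditioned on the same set $\Omega$. This set requires $\sum p_ix_i^2\le1$ on each of the two end half-cells, and requires all cells between them to be bad. We need only consider blocks of length $O_\eta(1)$.

Entries within distance $K$ of a cut have modulus at most $2\eta^2$. At a cost of $O(\eta)$ we may therefore treat each block separately, extending vectors by zero. Call $x$ and $y$ \emph{compatible} if $Ax\le y+\tau+C\eta$ on the block, where $C$ is a large constant. Call a vector \emph{weak} if all its entries have modulus at most $\eta$. Any two weak vectors are compatible.

\textit{Claim.} There is $\rho>0$ with the following property. If $y\in\Omega$ is not weak and $\|y\|\le1+\eta$, then $\Omega$ contains a ball of radius $\rho$ whose elements $x$ are compatible with $y$ and satisfy $\|x\|^2\le\|y\|^2-\eta^3/2$. The same holds with the roles of $x$ and $y$ exchanged.

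To see this, obtain $y'$ from $y$ by setting all entries of modulus at most $\eta$ to zero. Let $x'$ be $1-\eta$ times the response to $y'$. It is supported in the block, since $y'$ vanishes near the cuts. On each end half-cell, \eqref{e.response} gives
$$\sum p_i(x_i')^2\le(1-\eta)^2\big(e^\eta+\eta^2\|y\|^2\big)\le1-\eta/2 .$$
In each cell between them, raise the modulus of one central entry to $\eta^2+2\rho$ if it is smaller, and call the result $x$. For small $\rho$, the ball of radius $\rho$ about $x$ lies in $\Omega$ and is compatible with $y$.

Each raised entry adds at most $\eta^4+O(\rho)$ to the squared norm. If $y'$ vanishes on the cell, then $y-y'$ has squared norm more than $\eta^4$ there, because the cell is bad. There are at most $\|y'\|^2/\eta^2$ other cells. Since $\|y'\|>\eta$,
$$\|x\|^2\le\|y-y'\|^2+\big((1-\eta)^2+\eta^2\big)\|y'\|^2+O_\eta(\rho)\le\|y\|^2-\eta^3+O_\eta(\rho).$$
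This proves the claim. The exchanged version uses the other response.

\textit{Coupling.} Strassen's theorem \cite{St}, for the closed relation of compatibility, says that $P|_\Omega$ can be coupled with itself so that the incompatible pairs have mass
$$\sup\big(P(U)+P(V)-P(\Omega)\big).$$
The supremum is over Borel sets $U,V\subset\Omega$ such that no $x\in V$ is compatible with any $y\in U$. One of the two sets, say $U$, contains no weak vector. Let $s=\inf_{y\in U}\|y\|^2$. If $s>1+\eta$, then $P(U)\le e^{-(1+\eta/2)L}$. Otherwise, apply the claim to some $y\in U$ with $\|y\|^2\le s+\eta^3/4$. We obtain a ball $B\subset\Omega\setminus V$ with
$$P(B)\ge e^{-(s-\eta^3/4+o(1))L},\qquad\text{whereas}\qquad P(U)\le e^{-(s+o(1))L}.$$
These bounds are uniform by compactness, since the dimension is bounded and $\rho$ is fixed. So $P(U)+P(V)\le P(\Omega)$ in this case.

Use these couplings, normalized, independently on the blocks. The probability that a specified block occurs and carries an incompatible pair is at most $e^{-(1+\eta/2)L}$. There are $O_\eta(e^L)$ possible blocks, so w.h.p.\ $A\omega\le\chi+\tau+O(\eta)$.
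\end{proof}

\subsection{Conclusion.}
A Poisson process of intensity $(1+\lambda'\eps)/\beta$ on the circle has $N+(\lambda'+o(1))\eps N$ points, because $\eps^2N=TL\to\infty$. So it can be realized w.h.p.\ as a subset of $X$ if $\lambda'<\lambda$, and as a superset if $\lambda'>\lambda$. We use this without further comment.

\medskip
\textit{The case $\lambda<\kappa$.} By approximation, there are $\lambda'>\lambda$ and a probability density $f\in C_c^\infty$ with $\lambda'<\sqrt2(\|f\|_2-\|f\|_S)$. Lemma \ref{l.linear} gives $f*\nu=(f+f*u)*\omega+O(\eta)$ w.h.p., and $\|f+f*u\|_2$ is within $\eta$ of $\|g*f\|_2=\|f\|_S$. By (P3), the log-gas has
$$\min f*\nu=-\sqrt2\|f\|_S+o(1).$$
By (P3), (P4) and $f\ge0$, the same statistic is at most $\lambda'-\sqrt2\|f\|_2+o(1)$ simultaneously for all subsets of $X$. This is smaller by a fixed amount, so the error tends to $1$.

\medskip
\textit{The case $\lambda>\kappa$.} Choose $\eta>0$ and $\lambda'$ with $\kappa+6\eta<\lambda'<\lambda$, and take $u$ from Lemma \ref{l.linear}(c). For small $\delta>0$ define
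$$(Ax)_i=x_i+\delta\sum_ju((i-j)\delta)\,x_j .$$
Associate with a probability vector $f$ the step density $F$ with values $f_i/\delta$. Then $\|F\|_2=\|f\|_2/\sqrt\delta$, and the step function associated with $A^*f$ is within $O_u(\delta)$ of $F+u(-\,\cdot)*F$ in $L^2$. The norm of the latter is within $\eta$ of $\|F\|_S$, and $0\le\|F\|_2-\|F\|_S\le\kappa/\sqrt2$. So for small $\delta$, Lemma \ref{l.match} applies with
$$\tau=\sqrt{\delta/2}\,(\kappa+2\eta),\qquad\tau'=\sqrt{\delta/2}\,(\kappa+3\eta).$$

Divide the circle into $M$ equal bins $J_i$, where $M_0$ divides $M$ and $T/M\to\delta$. By (P1), the variables $\omega_i=\omega(J_i)/\sqrt{2\delta}$ have rate $x^2$. Put
$$b_i=\sum_ju((i-j)\delta)\,\omega(J_j).$$
Integration by parts in each bin and (P2) show that w.h.p.\ $|u*\omega-b_i|\lesssim_u\sqrt\delta$ on $J_i$ for all $i$. We fix $\delta$ so small that this is at most $\eta$. By \eqref{e.ceiling}, w.h.p.\ every $Y'\cap J_i$ comes from points of height at most $1+\eps(b_i+3\eta)$. The $b_i$ are w.h.p.\ bounded, so by (P4) the number of such points above $J_i$ is, uniformly in $i$,
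\begin{equation}\label{e.need}
|J_i|/\beta+a\big(\sqrt{2\delta}\,(A\omega)_i+3\eta\delta+o(1)\big).
\end{equation}

Given $(\omega_i)$, draw $(\chi_i)$ from the coupling of Lemma \ref{l.match}, using fresh randomness. The numbers $|J_i|/\beta+a\sqrt{2\delta}\,\chi_i$ are independent Poisson variables. Add to them independent Poisson variables of mean $\lambda'a|J_i|$. We obtain independent Poisson variables $n_i$ of mean $(1+\lambda'\eps)|J_i|/\beta$, and uniformly in $i$,
$$n_i=|J_i|/\beta+a\big(\sqrt{2\delta}\,\chi_i+\lambda'\delta+o(1)\big).$$
Since $\lambda'>\kappa+6\eta$, w.h.p.\ each $n_i$ exceeds \eqref{e.need}.

Let $X'$ consist of the positions of the $n_i$ lowest points of $\Pi$ above each $J_i$. Within a bin, the positions are independent, uniform, and independent of all heights. The numbers $n_i$ depend only on the heights in each bin and on the fresh randomness. Hence $X'$ is exactly a Poisson process of intensity $(1+\lambda'\eps)/\beta$, and w.h.p.\ $Y'\subset X'\subset X$.

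The deletion rule samples $Y'$ from its conditional law given $X$, and selects an arbitrary $N$ points if $Y'\not\subset X$. Its error tends to $0$ by Lemma \ref{l.close}.

\medskip
\textit{Left-to-right rules, $\lambda>\sqrt2$.} Take $\sqrt2<\lambda'<\lambda$. By \eqref{e.max} and \eqref{e.ceiling}, w.h.p.\ $Y'$ uses only points of height at most $1+\lambda'\eps$. A rule can simulate this part of $\Pi$. Before it starts, it draws the Poisson number of points, chooses their ranks in $X$ uniformly, and assigns independent uniform heights to these ranks. It then runs the sweep. On reaching $J$ it knows which ranks remain, and hence which $k$ of them are lowest. It overrides a decision only when this is necessary to end with $N$ points. Its output is w.h.p.\ $Y'$.

\medskip
\textit{Left-to-right rules, $\lambda<\sqrt2$.} Let $\eta=(\sqrt2-\lambda)/6$. Choose $w$ and $\delta\le1$ so that w.h.p.\ $Q_w=[\mathbf 1_{[1-w,0]}\cK v]$ is within $\eta$ of $Q$, and $Q$ varies by at most $\eta$ on intervals of length $\delta$. The function $Q_w$ can be formed for any set of $N$ points, and for $t\ge w$ its value depends only on the points before $t$. Let $t_*$ be the first $t\in[w,T/2]$ with $Q_w(t)\ge\sqrt2-2\eta$. Consider the event that $t_*$ exists and the fluctuation of $I=(t_*,t_*+\delta]$ is at least $(\sqrt2-5\eta)\delta$.

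For the log-gas, $t_*$ exists w.h.p.\ by \eqref{e.max}, and then $Q\ge\sqrt2-4\eta$ on $I$. Since $t_*$ is a stopping time for $\Pi$, we have $\omega(I)=o(1)$. By Lemma \ref{l.linear}(b), the event holds w.h.p.

For the output of a left-to-right rule, $t_*$ is a stopping time for $X$ and the randomness of the rule. Given the past, the remaining points of $X$ are independent and uniform in $(t_*,T)$. Their number is $n(1-t_*/T)+O_P(\sqrt n)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Hence $I$ contains $\delta n/T+O_P(\beta^{-1/2})$ points of $X$, which is a fluctuation of $\lambda\delta+o(1)$. As $\lambda=\sqrt2-6\eta$, the event fails w.h.p., and the error tends to $1$.

\medskip
\textit{The constant.} A probability density with $\|f\|_2^2=b$ satisfies $\int_0^\infty|\widehat f(\pi x)|^2dx=b$ and $|\widehat f|\le1$. Therefore
$$\|f\|_S^2=\int_0^\infty|\widehat f(\pi x)|^2\frac{x\,dx}{1+x}\ge b-\log(1+b).$$
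The function $\sqrt b-\sqrt{b-\log(1+b)}$ attains its maximum $0.4649\ldots$ at its only critical point $b=2.16\ldots$, so $\kappa<0.66$. The Fej\'er kernel with $\widehat f(\pi x)=(1-|x|/6)_+$ has $\|f\|_2^2=2$ and $\|f\|_S^2=2-(49\log7-60)/36$, which gives $\kappa>0.57$. \qed

\medskip
\textbf{Remark.} In the setting of the Corollary with $b<\kappa^{-2}$, estimate \eqref{e.D} with $r=T$ shows that the survivors of our rule have Kolmogorov--Smirnov statistic $O_b(\log^2(m^2/n)/m)$ w.h.p. So prescribing the entire law costs at most one logarithm over the bound of \cite{BS}.

\medskip
\textbf{Remark.} A left-to-right rule receives the points sorted by position, whereas the online procedure of \cite{BS} receives them in random order. The lower bound $\kappa$ applies to that setting as well, but we do not know whether it can be attained there.

\end{document}
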